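# Computational Optimality Theory without Locality

Claude

*Autonomous unpublished manuscript*

## Abstract

Tesar (1995) proved that optimal structural descriptions can be computed efficiently under three conditions: the constraints are local, they ban cycles of overparsing, and the order of the input is preserved. This paper shows that, for a fixed grammar with context-free position structures, polynomial time requires none of the three. A constraint may count any configuration of finitely many nodes definable in monadic second-order logic. Gradient alignment is allowed, and overparsing is unrestricted. Segments may also be reordered, with linearity constraints counting inversions among all input segments, parsed or unparsed. The exponent depends on the grammar.

For order-preserving grammars with finite-state constraints and d alignment constraints, the time is O(n^(d+1)) for regular structures and O(n^(3d+3)) for context-free ones. Under the Strong Exponential Time Hypothesis, the first exponent cannot be brought below d. Two further extensions make parsing NP-hard for a fixed regular grammar: counting inversions among parsed segments only, and counting sets of nodes.

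## Chapter 1. Introduction

### 1.1 The Parsing Problem

A grammar in Optimality Theory (Prince and Smolensky 1993) associates with each input a set of candidate structural descriptions, supplied by a function GEN. A candidate contains the input. It may leave input segments unparsed (underparsing), and it may contain unfilled positions (overparsing), so there are usually infinitely many candidates.

Each constraint assesses a candidate a non-negative number of marks. A ranking orders the resulting vectors lexicographically, and the candidates with the least vector are optimal. The *parsing problem*, also called generation, is to find one. Throughout this paper the grammar is fixed, and n ≥ 1 is the length of the input.

The main theorem of Tesar (1995), numbered (31) there, solves this problem for regular position structures in time O(n). His (59) extends it to context-free structures in time O(n³). Both assume local constraints, a ban on overparsing cycles, and a GEN that preserves input order.

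Finite-state methods replace "local" by "computed by a weighted finite automaton", and for such constraints they need no ban on cycles (Ellison 1994, Eisner 1997, Riggle 2004, Heinz, Kobele and Riggle 2009). These are the most general polynomial-time results that I know for regular structures.

### 1.2 Computational Questions

A finite-state constraint assesses at most linearly many marks, and several standard constraints assess more.

- ALL-FEET-LEFT, an alignment constraint (McCarthy and Prince 1993), charges each foot for every syllable between it and the left edge of the word. It is not finite-state (Bíró 2003).
- Constraints against subsequences can yield languages that are not context-free (Lamont 2021).
- LINEARITY (McCarthy and Prince 1995) charges for each pair of segments whose order is reversed.

Tesar leaves efficient parsing with alignment open (§2.6.2). He also names locality and input ordering as the principal restrictions needing further study (§5.1.2). The following answers are obtained here.

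**(1)**

a. Every fixed context-free grammar with the counting, alignment and linearity constraints defined in §2.2.1 can be parsed in polynomial time. One computation serves all rankings. Linearity here counts unparsed segments as well as parsed ones. (Theorem (13).)

b. Suppose that GEN preserves order within each of s classes of segments, that the alignment constraints use d ways of measuring distance, and that the other constraints are finite-state or linearity constraints. Then the time is O(n^(s+d)) in the regular case and O(n^(3(s+d))) in the context-free case. Tesar's bounds are the case s = 1, d = 0. (Theorem (14).)

c. Under the Strong Exponential Time Hypothesis, some regular grammar with d alignment constraints requires exponent at least d. If linearity ignores unparsed segments, or if constraints may count sets of nodes, parsing is NP-hard for a fixed grammar. (Theorems (15)–(17).)

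### 1.3 Overview

Chapter 2 develops the general parser, and Chapter 3 obtains the explicit exponents. Chapter 4 proves the lower bounds and discusses related work. Chapter 5 concludes.

## Chapter 2. Parsing: Non-Local Constraints

### 2.1 The Main Idea

Tesar's table keeps the best partial description in each cell. To see why this fails for alignment, rank ALL-FEET-LEFT above PARSE, and let two partial descriptions compete for a cell:

| | syllables built | alignment marks | PARSE marks |
|---|---|---|---|
| first | 3 | 0 | 0 |
| second | 2 | 0 | 1 |

The first is ahead. If any further foot is built, however, that foot costs one mark more after the first than after the second, and the second wins. The cell must keep both, along with the counts that affect later marks. Such a list of counts will be called a *profile*.

Overparsing makes the set of possible profiles infinite. The usual remedy is to delete overparsing cycles, but this is no longer safe. An unfilled constituent may supply a boundary that shortens many distances, so deleting it can add marks.

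The proof therefore replaces unfilled material instead of deleting it. Each piece of unfilled structure acts on profiles by a non-negative integer matrix. Finitely many of these matrices lie below all the others, so finitely many pieces suffice in every context and under every ranking. Only descriptions of linear size then matter, and these have polynomially many profiles.

### 2.2 Formal Analysis

Vectors and matrices are compared entry by entry, and ℕ includes 0.

#### 2.2.1 Formal Definition of the Grammars

**(2) Def.** There is a finite alphabet Σ of segments and a finite set of *units*. A unit either *carries* one segment or is *empty*. A *structure grammar* is a context-free grammar with start symbol S, whose terminals are the units and whose productions have at most two symbols on the right. It is *regular* if each production has the form X → uY or X → ε, with u a unit.

A *tree* is a derivation tree from any symbol. Its nodes are labeled by productions or by units, and those labeled by units are called its *leaves*. The number of nodes of t is written |t|.

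**(3) Def.** The alphabet is partitioned into s *tiers*. A *candidate* for an input I is a tree from S whose carried segments, restricted to any one tier and read from left to right, spell the restriction of I to that tier. This determines which leaf carries which position of I.

Tesar's GEN is a case with one tier. Filled positions and unparsed segments are units carrying a segment, and unfilled positions are empty units. One adds productions that attach unparsed segments, and splits long productions into binary ones. Constituent boundaries can also be written into the grammar as empty units.

Monadic second-order (MSO) formulas on trees use node labels, the first-child and second-child relations, Boolean connectives, and quantifiers over nodes and sets of nodes. Dominance and left-to-right precedence are definable.

**(4) Def.** An MSO formula φ(x₁,…,x_r) *counts*, in a tree, the r-tuples of nodes that satisfy it. A *counting constraint* is a finite sum of such counts. It is *finite-state* if each of its formulas has r ≤ 1.

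Local constraints are finite-state. A constraint against a subsequence of length r is a counting constraint with r variables. Counting constraints inspect the tree alone.

**(5) Def.** A *ruler* consists of disjoint sets of units T (targets) and U (counted units), and a direction: left, right, or two-sided.

For a non-target leaf x, let l(x) be the number of U-leaves strictly between x and the closest target on its left. If there is no such target, use the left end of the tree. Define r(x) symmetrically. The *distance* of x is l(x), r(x), or min(l(x), r(x)), according to the direction.

An *alignment constraint* consists of a ruler and a set of *source* units disjoint from T. Its number of marks is the sum of the distances of the source leaves.

For ALL-FEET-LEFT, the targets, counted units and sources are the left boundaries of words, syllables and feet, respectively.

**(6) Def.** A *linearity constraint* is given by a set R ⊆ Σ×Σ. It assesses one mark for each pair of input positions i < j such that (Iᵢ, Iⱼ) ∈ R and the leaf carrying j precedes the leaf carrying i. Unparsed segments are included.

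One might also let GEN match leaves to input positions by an arbitrary bijection that respects segment types. This requires no separate treatment.

**(7) Lemma** Any candidate with arbitrary reordering can be replaced by one that keeps identical segments in order, without increasing the marks of any constraint of types (4)–(6). Arbitrary reordering therefore reduces to having one tier for each segment.

*Proof*

Suppose that positions i < j hold the same segment and are inverted. Exchange the leaves assigned to them. The tree is unchanged, so only linearity can be affected.

Consider a third position k. If k < i or k > j, the number and segment types of its inversions with {i, j} are unchanged. The same holds if i < k < j and the leaf of k lies outside the two exchanged leaves. In the remaining case two inversions disappear.

The inversion of i with j disappears as well. Hence repeated exchanges terminate, and no linearity constraint ever gains a mark. ∎

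**(8) Lemma** For every grammar with constraints of types (4)–(6), there is a grammar with counting and linearity constraints only, whose candidates are annotated copies of the original candidates. Every copy has at least the marks of its original on each constraint, and some copy has exactly those marks. The new grammar is regular if the old one is.

*Proof*

Annotate each unit freely with one arrow, left or right, for each two-sided ruler, and copy the productions accordingly. The old counting and linearity constraints ignore the arrows.

Replace each alignment constraint by the count of pairs (x, y) such that x is a source, y is counted, no target lies between them, and y lies strictly on the designated side of x. The designated side is the direction of the ruler or, for a two-sided ruler, the arrow of x. This condition is MSO-definable.

Each source now contributes at least its distance. Pointing every arrow toward the nearer side gives equality for all constraints at once. ∎

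#### 2.2.2 The Computing Recurrence

The next lemma uses the theorem of Thatcher and Wright (1968) and Doner (1970). For each MSO formula φ(x₁,…,x_r), there is a deterministic bottom-up finite tree automaton which reads a tree with the variables placed on its nodes, and accepts exactly when φ holds.

**(9) Lemma** For any finite set of counting constraints, there are constants D and r and a map h from trees to ℕ^D with the following properties.

a. On a one-node tree, h depends only on the label. At a node with one child, h is a linear function of the child's vector. At a node with two children, it is a bilinear function of their vectors. The coefficients lie in ℕ and depend only on the node's label.

b. Each constraint is a sum of coordinates of h.

c. Every coordinate of h(t) is at most |t|^r.

*Proof*

Take one formula, with k variables, and its automaton, with transition function δ. For a state q and a set J of variables, let h(t)[q, J] be the number of ways to place exactly the variables of J on nodes of t so that the automaton reaches q. This is at most |t|^k.

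If t has root label a and subtrees t₁ and t₂, then

h(t)[q, J] = Σ h(t₁)[q₁, J₁] · h(t₂)[q₂, J₂].

The sum ranges over decompositions of J into disjoint sets J₀, J₁, J₂, and over states with δ(a, J₀, q₁, q₂) = q. Here J₀ is the set of variables placed on the root. With one child or none, omit the corresponding factors.

The formula's count is the sum of h(t)[q, J] over accepting q, with J the set of all its variables. Concatenate the vectors for all the formulas, and let r be the largest k. ∎

By (a), replacing a subtree with one whose vector is no larger never increases the vector of the whole tree.

#### 2.2.3 Limiting Structure

Dickson's lemma (Dickson 1913) states that every A ⊆ ℕ^k has a finite subset B such that each member of A is ≥ some member of B.

**(10) Lemma** There is a constant L, depending only on the structure grammar and on h, with the following property. For every tree t with k carrying leaves, there is a tree t′ from the same symbol, with the same sequence of carrying leaves, such that

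h(t′) ≤ h(t) and |t′| ≤ L(k+1).

If the grammar is regular, t′ can also be chosen to have at most L consecutive empty leaves.

*Proof*

An *empty context* of type (X, Y) is a tree from X with one hole, to be filled by a tree from Y, and with no carrying leaves. For X = Y the hole alone is allowed. By (9a), each empty context c has a matrix A_c over ℕ such that h(c[t]) = A_c h(t).

Apply Dickson's lemma to the matrices of each type. This gives a finite family of empty contexts such that every empty context has matrix ≥ that of a family member of the same type. Apply it also to the vectors of the trees from each symbol that have no carrying leaves. Let L₀ bound the sizes of all the contexts and trees selected. The selected trees settle the case k = 0.

Now let k ≥ 1. Call a node *key* if it is a carrying leaf, or if it has two children whose subtrees both contain carrying leaves. There are 2k−1 key nodes. Directly above each one lies an empty context, possibly trivial, extending to a child of its closest key ancestor, or to the root if it has none. The key nodes and these contexts make up all of t.

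Replace each context by a selected context of the same type whose matrix is no larger. The result t′ is a tree of the grammar with the same carrying leaves in the same order. Working upward from the leaves, (9a) gives h(t′) ≤ h(t). Moreover |t′| ≤ (2k−1)(L₀+1).

In a regular grammar, each run of consecutive empty leaves lies within a single context. Thus L = 2L₀+2 satisfies both claims. ∎

The lemma does not assume that overparsing is penalized. Since the carried sequence is unchanged, it also leaves all linearity marks unchanged.

#### 2.2.4 The Dynamic Programming Algorithm

A *point* p records how many segments of each tier of I have been read. There are at most (n+1)^s points. From p one may read the first unread segment of any tier.

When input position j is read, charge the linearity constraint R one mark for each unread position i < j with (Iᵢ, Iⱼ) ∈ R. The charge depends only on p and j. Over a complete reading, each relevant inversion is charged exactly once.

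**(11) Def.** A tree *belongs* to the cell [X, p, q] if it is a tree from X and reading its carried segments leads from p to q. Its *profile* in that cell is h(t), followed by the vector of linearity charges incurred along the way.

The candidates are the trees belonging to the *final cell*, which has symbol S and runs from the initial point to the point where all of I has been read. Linearity charges add across subtrees. Together with (9a), this makes the profile of a tree a monotone function of the profiles of its children.

**(12) Def.** The algorithm DP(I) runs in stages m = 1, 2, …, as follows.

1. Form every tree of size m, in every cell, whose immediate subtrees have already been stored in appropriate cells. For a binary production X → YZ and a cell [X, p, q], these are [Y, p, p′] and [Z, p′, q], for any p′. For a unary production X → Y, the cell is [Y, p, q]. At stage 1, form the one-node trees.
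2. Consider these trees one at a time. Store each in its cell, unless that cell already stores a tree whose profile is no larger.
3. Let m* be the largest size stored so far, or 0 if nothing is stored. If m ≥ 2m*+1, stop and return the contents of the final cell.

The algorithm uses neither the ranking nor the constant L.

**(13) Theorem** Fix a structure grammar, a partition into tiers, and finitely many counting, alignment and linearity constraints. In time polynomial in n, one can compute a list of candidates for I, each of size O(n), with the following property: for every candidate t, some listed candidate has no more marks than t on every constraint.

Consequently, if I has a candidate, then an optimal description of I under any ranking can be computed in polynomial time.

*Proof*

By (8), assume that there are no alignment constraints. Erasing the annotations at the end preserves the stated property. For the moment, let DP(I) run without its stopping rule.

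*Claim.* For each tree t belonging to a cell, some tree t′ is stored in that cell with |t′| ≤ |t| and with profile no larger than that of t.

Use induction on |t|. Replace the immediate subtrees of t by the stored trees supplied by induction. The resulting tree t″ belongs to the same cell, and neither its size nor its profile is larger. It is formed at stage |t″|. Either it is stored then, or the cell already stores a tree of size at most |t″| with profile no larger. This proves the claim.

Next, no tree of size greater than L(n+1) is ever stored. For such a tree, (10) supplies one in the same cell of size at most L(n+1) and with no larger profile. By the claim, a tree with no larger profile was stored at an earlier stage. Hence the stopping rule applies by stage 2L(n+1)+1.

When the rule applies, every tree that can be formed from stored subtrees has size at most 2m*+1, and so has already been considered. Further stages would store nothing, and the claim holds for the algorithm as written. By (9b), a profile that is no larger gives no more marks on any constraint. This establishes the property of the list.

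Finally, the trees stored in one cell have distinct profiles. A profile has a fixed number of coordinates. Those from h are at most (L(n+1))^r, and those from linearity are at most n². Each cell therefore stores polynomially many trees. There are O(n^(2s)) cells and O(n) stages, and a stage examines only single stored trees and pairs of them. The total time is polynomial. ∎

The same list contains an optimum for every stratified hierarchy that pools marks within strata, and for every non-negative weighting of the constraints.

## Chapter 3. Parsing: Alignment Constraints

### 3.1 One Counter for Each Ruler

The exponent in (13) may be large, because a profile records everything that any formula might need. For alignment it is enough to record the current distance on each ruler, and constraints that share a ruler can share this counter.

Fix a bound B. The *counter* of a ruler has a mode, rising or falling, and a value c with 0 ≤ c ≤ B. It reads the leaves from left to right, subject to these rules.

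- At the start, and after each target, it is rising with c = 0.
- Before reading a unit, a rising counter may *switch* to falling and take any value. A left ruler never switches. A right ruler must be falling whenever it reads a non-target. A two-sided ruler may choose.
- On a non-target, a rising counter reports c, and then adds 1 if the unit is counted.
- On a non-target, a falling counter subtracts 1 if the unit is counted, and then reports c.

A run that leaves the range 0,…,B is discarded.

A rising counter reports l(x). A falling counter reports at least r(x), since it must stay non-negative until the next target or the end. So every report is at least the true distance.

Conversely, on a tree with at most B leaves, some run reports every distance exactly. Between consecutive targets, l is non-decreasing and r is non-increasing. A two-sided counter can therefore switch just before the first leaf with r(x) < l(x), if there is one. At any switch, the counter takes as its value the number of counted leaves remaining before the next target or the end.

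### 3.2 Computational Complexity

Time is measured in operations on integers of O(log n) bits.

**(14) Theorem** Fix a ranked grammar with s tiers. Suppose that its constraints are finite-state constraints, linearity constraints, and alignment constraints using d rulers in all. An optimal description, if there is a candidate, can be computed in time O(n^(s+d)) when the structure grammar is regular, and in time O(n^(3(s+d))) in general.

*Proof*

First make the finite-state constraints additive. For each of their formulas, annotate every node with the formula's truth value there, using the root for a formula without variables. The correctly annotated trees are MSO-definable, so a deterministic tree automaton recognizes them. Incorporate its states into the non-terminals and the annotations into the productions, allowing several start symbols. Each original tree has exactly one refinement, and each production now incurs a fixed vector of marks. Regular grammars remain regular.

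By (8) and (10), there is an optimal candidate t* with at most B = L(n+1) nodes, for a constant L. In the regular case, it can be chosen with at most L consecutive empty leaves. Choose H = O(n²) larger than B and larger than any number of marks that a candidate of size B can receive from one constraint.

Let a *state* consist of a point, together with the mode and value of each of the d counters. There are Q = O(n^(s+d)) states. A step reads one unit, after any switches. It incurs the linearity charges of §2.2.4. For each alignment constraint having that unit as a source, it also incurs the value reported by the constraint's ruler.

These charges take constant time to compute after tabulating prefix counts of I. In particular, the number of unread copies of a segment a before position j is the number of copies before j minus the number already read, or 0 if this is negative.

Suppose that a candidate t, with a run, incurs charges v₁,…,v_N on the constraints in ranked order. Give it weight

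v₁H^N + v₂H^(N−1) + … + v_N H + |t|.

The charges are never below the true marks, and t* has a run on which they are equal. All the marks of t*, and its size, are below H. Any lexicographically worse vector of charges therefore has larger weight. A candidate and run of least weight thus give an optimal description, of size at most B. It remains to minimize this additive weight.

*Regular case.* Form a graph whose vertices record a non-terminal, a state, and the length of the current run of empty leaves, which is at most L. There are O(Q) such vertices.

Before each unit, process the possible switches one ruler at a time, using d further layers of vertices. Route each switch through an intermediate vertex that forgets the value of that counter. There are O(Q/B) intermediate vertices, each with O(B) outgoing edges. All other vertices have bounded out-degree, so the graph has O(Q) edges.

Every unit advances either the point or the length of the empty run, so the graph is acyclic. A least-weight path from an initial vertex to a final one is found in time O(Q).

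*Context-free case.* Use an item (X, σ, τ) for each symbol X and each pair of states. Its value is the least weight of a tree from X with a run from σ to τ. Items for units are initialized from single steps, and a production X → ε initializes the items (X, σ, σ). Unary productions give O(Q²) rules, and binary productions give O(Q³). Each rule adds the values of its antecedents and a non-negative constant.

For rules of this kind, the best-first algorithm of Knuth (1977) determines least values in increasing order. It uses at most one queue extraction per item and one queue update per rule. With the heaps of Fredman and Tarjan (1987), the time is O(Q³ + Q² log Q) = O(Q³). Stop when the first item for a complete candidate is extracted. All values extracted by then are below H^(N+1), and larger values can be discarded, so O(log n) bits suffice. ∎

For example, take a regular, order-preserving stress grammar in which every alignment constraint counts syllables to the left or right edge of the word, and the other constraints are finite-state. It has at most two rulers. It can be parsed in time O(n³), however many alignment constraints it contains.

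## Chapter 4. Conditions on the Algorithms

Each construction below restricts GEN to a regular set of unit strings. The restriction could instead be imposed by one top-ranked finite-state constraint, since every input used has a candidate in the set.

### 4.1 The Exponent

The Exponential Time Hypothesis states that, for some δ > 0, 3-SAT on v variables cannot be solved in time O(2^(δv)). Its strong form implies that CNF satisfiability cannot be solved in time 2^((1−ε)v) times a polynomial, for any ε > 0 (Impagliazzo and Paturi 2001).

**(15) Theorem** For each d ≥ 1 there is a regular one-tier grammar, with d alignment constraints and one finite-state constraint, that has the following property. If it can be parsed in time O(n^c), with c ≥ 1, then CNF satisfiability on v variables can be decided in time 2^(cv/d) times a polynomial in the size of the formula.

Hence c ≥ d under the Strong Exponential Time Hypothesis, and c = Ω(d) under the Exponential Time Hypothesis.

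*Proof*

Let the formula have m clauses. Divide its variables into d groups of size ⌈v/d⌉, adding dummy variables if necessary. Put K = 2^(⌈v/d⌉+1), so that each group has K/2 assignments.

For clause j, write a *row* of length K, consisting of K/2 *entries*, each followed by a blank. An entry is a letter of {0,1}^d. Bit i of the k-th entry is 1 exactly when the k-th assignment to group i satisfies the clause. With a padding letter P, the input is

P^K row₁ # row₂ # … row_m # P^K.

In each row, for each i, GEN inserts exactly one empty unit τᵢ before some entry. Several such units before the same entry appear in order of i.

Constraint ALIGNᵢ has a left ruler with target τᵢ. Each unit records its role for every i, according to the following table.

| letter | counted | source |
|---|---|---|
| initial padding | yes | no |
| row letter before the first τᵢ | no | yes |
| row letter between the first and last τᵢ | yes | yes |
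| row letter after the last τᵢ | yes | no |
| final padding | no | yes |

The symbols # and the inserted units are neither counted nor sources. All these conditions are regular, and they do not depend on the formula.

Fix i. Let cⱼ be the number of letters of row j before τᵢ, which is even, and let δⱼ = cⱼ₊₁ − cⱼ. The sources before the first target incur Kc₁ marks, and those after the last incur K(K − c_m). Between the targets of rows j and j+1 there are K+δⱼ row letters, which incur

(K+δⱼ)(K+δⱼ−1)/2 = K(K−1)/2 + Kδⱼ + δⱼ(δⱼ−1)/2

marks. The terms Kδⱼ telescope, so the total is

K² + (m−1)K(K−1)/2 + Σⱼ δⱼ(δⱼ−1)/2.

Since δⱼ is even, each term of the last sum is non-negative, and is zero only if δⱼ = 0. Thus ALIGNᵢ is minimized exactly when τᵢ selects the same assignment in every row, whichever assignment that is. The choices for different i are independent.

Below these d constraints, rank a finite-state constraint CLAUSE. It marks the # ending a row unless, for some i, the entry selected by τᵢ in that row has bit i equal to 1. The optimal descriptions have no CLAUSE marks exactly when the formula is satisfiable. The input has length O(m·2^(v/d)), which gives the time bound. ∎

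### 4.2 Linearity and Underparsing

Definition (6) suits a theory like Tesar's, in which unparsed segments remain in the description. In Correspondence Theory (McCarthy and Prince 1995), deleted segments incur no inversions. Call the constraint that counts inversions among parsed segments alone *surface linearity*.

**(16) Theorem** There is a fixed regular two-tier grammar, whose only constraint is surface linearity, for which parsing is NP-hard.

*Proof*

Take a CNF formula with v variables and m non-empty clauses. Put Δ = 2v and M = mΔ. Arrange slots 1,…,M in m rows, one per clause. The slots of each row stand for the literals x₁, ¬x₁, …, x_v, ¬x_v, in that order.

The first tier has letters a₀, a₁ and α. The letter α has four variants, recording whether a slot's literal occurs in its clause and whether the slot ends its row. The second tier has letters b₀, b₁ and β.

The input consists of M+Δ blocks. Block j is

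b₀ a₀ b₁ a₁ β α,

with α describing slot j. First-tier letters are omitted when j > M, and second-tier letters are omitted when j ≤ Δ.

GEN produces sequences of *groups* a₀ a₁ α b₀ b₁ β. Each group has a bit w. Its letters a_w, b_w, α and β are parsed, and the other two are unparsed. Groups 2i−1 and 2i must have different bits. Every row must contain a group with bit 1 whose literal occurs in the clause. These conditions are regular.

A candidate therefore chooses bits w₁,…,w_M which give, in each row, an assignment satisfying that row's clause. Candidates exist, because the rows can be chosen independently.

Group k takes its first-tier letters from block k and its second-tier letters from block k+Δ. Inversions occur only across tiers. Compare the two parsed first-tier letters of group j with the two parsed second-tier letters of group k.

- If j ≤ k or j > k+Δ, no pair is inverted.
- If k < j < k+Δ, all four pairs are inverted.
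- If j = k+Δ, the letters come from one block, and the second-tier letters come first in the candidate. The pair of β with the parsed a-letter is always inverted. The only other possible inversion is that of a₀ with b₁, which is counted when wⱼ = 0 and w_k = 1.

The number of marks is therefore

κ + |{k ≤ M−Δ : w_k = 1 and w_(k+Δ) = 0}|,

where κ is easily computed from M and Δ.

Every row has exactly v ones, so the second term vanishes exactly when all rows are equal. The optimum thus has κ marks exactly when one assignment satisfies every clause. ∎

In particular, unless P = NP, the formulas of (4) cannot be given unrestricted access to the input order once GEN may change that order.

### 4.3 Counting Sets

Definition (4) permits quantification over sets, but the objects it counts are tuples of nodes. This restriction is also needed.

**(17) Theorem** There is a fixed regular one-tier grammar, whose only constraint counts the pairs of node sets satisfying an MSO formula, for which parsing is NP-hard.

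*Proof*

The input is a list of binary numerals with sum W. GEN colors each numeral red or blue.

Call a set of leaves *good* if it is non-empty, lies within one numeral, and has the digit 1 as its leftmost member. A digit 1 with k digits to its right is the leftmost member of 2^k good sets. So the number of good sets in a numeral equals its value.

The constraint counts ordered pairs of good sets of the same color, which is an MSO condition. If the red numerals sum to P, it assesses P² + (W−P)² marks. The minimum equals W²/2 exactly when the list can be split into two parts of equal sum. This is the NP-complete PARTITION problem (Karp 1972). ∎

### 4.4 Other Work on Parsing in Optimality Theory

Besides the finite-state parsers cited in Chapter 1, the closest antecedent is Tesar's suggestion (1995, §3.6.1) of splitting a cell to expose a finite amount of non-local information. Algorithm (12) splits it into polynomially many parts.

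The hardness results of Eisner (1997), Idsardi (2006) and Hao (2024) treat the grammar as part of the input. In (16) and (17) the grammar is fixed.

Several ingredients come from elsewhere.

- Counting MSO solutions with tree automata, as in (9), is standard (Arnborg, Lagergren and Seese 1991, Courcelle and Mosbah 1993).
- Indexing cells by pairs of automaton states is the construction of Bar-Hillel, Perles and Shamir (1961).
- Computing candidates for all rankings at once follows the aim of Riggle's (2004) algorithm for finite-state constraints.
- Keeping identical letters in order, and recording how many of each have been used, underlies the fixed-alphabet algorithms for swap-insert distance (Meister 2015, Barbay and Pérez-Lantero 2018). Wagner (1975) proved the corresponding problem NP-complete over unbounded alphabets.
- The division of variables into groups in (15) follows Williams (2005) and Pătraşcu and Williams (2010).

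## Chapter 5. Conclusions

### 5.1 What Has Been Accomplished

For a fixed grammar, polynomial-time parsing extends from local and finite-state constraints to all constraints that count MSO-definable tuples, and to gradient alignment. It also survives reordering, provided that linearity is assessed on all input segments.

No assumption about overparsing cycles is required. The non-negativity of counts is enough to bound the amount of unfilled structure that can be useful. Under the complexity assumptions stated in Chapter 4, the exponent must grow with the number of rulers, and neither surface linearity nor set counting can be admitted.

### 5.2 The Next Steps

For regular one-tier grammars, a gap of one remains between the exponents in (14) and (15). It is open whether a single ruler can be handled in nearly linear time. The gap is wider in the context-free case, where no attempt has been made here to use fast matrix products. It would also be useful to identify natural grammars for which surface linearity is tractable.
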